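# Adapting to $d$-Separators with Logarithmic Regret in Every Environment and an Exact Pareto Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal bandit algorithm can learn quickly when an observed variable $d$-separates the action from the reward, but it must also protect itself in case this fails. The trade-off between these two goals is known for worst-case regret, at a fixed horizon, and up to logarithmic factors. We give a horizon-free algorithm that attains this trade-off, tolerates inaccurate marginals, and has logarithmic regret in *every* stochastic environment. When the optimal action is unique, its regret exceeds that of KL-UCB by at most a constant independent of the horizon. We also find the exact cost of adaptation in the interior of the frontier. With $K$ actions, keeping regret below $\sqrt{mt}$ under $d$-separation at all times $t$ costs $(1+o(1))K^2/(32m\Delta)$ on environments with gap $\Delta$. A general budget $(B_t)$ costs $(1+o(1))\max_x x\sum_{t\le T}e^{-8xB_t/K}$ in the worst case.

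## 1 Introduction

Consider an experimenter who repeatedly chooses one of $K$ interventions and then observes a reward and a post-action context taking $d$ values. Suppose the law of the reward given the context is the same under all interventions, so that the environment is *conditionally benign*. If the context marginals are known, C-UCB [1] has regret $\tilde O(\sqrt{dT})$, however large $K$ is. If the assumption is wrong, its regret can be linear.

Bilodeau, Wang, and Roy [2] showed that this failure can be avoided. Their algorithm HAC-UCB has regret $\tilde O(\sqrt{dT}+\varepsilon T)$ in conditionally benign environments whose marginals are known to accuracy $\varepsilon$, and regret $\tilde O(T^{3/4})$ in all environments. Liu, Attias, and Roy [3] then showed that, with exact marginals, the best product of the two regrets is $KT$ up to logarithmic factors. They obtain adaptive logarithmic regret only under additional assumptions on the base learners, and leave the general case open [3, Section 4].

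An experimenter who ignores the context has regret $O(\log T)$ in every fixed environment. *Must one give this up in order to exploit a possible $d$-separator? If not, what exactly does the attempt cost?*

**Contributions.** We introduce audited C-UCB (AC-UCB). It takes a regret budget $(B_t)$ for conditionally benign environments, and needs no knowledge of $T$, $\varepsilon$, or the gaps. The table compares the guarantees for $B_t=\sqrt{mt}$ with $d\le m\le K$. Here $\Delta_a$ is the gap of action $a$, the sum is over positive gaps, and $\Delta$ is the smallest of these.

| Algorithm | Conditionally benign | Any environment, worst case | Any environment, gap-dependent |
|---|---|---|---|
| HAC-UCB [2] | $\tilde O(\sqrt{dT}+\varepsilon T)$ | $\tilde O(T^{3/4})$ | none |
| Dynamic balancing [3], $\varepsilon=0$ | $O(\sqrt{mT}\log T)$ | $O(K\sqrt{T/m}\log T)$ | needs extra assumptions |
| AC-UCB | $\sqrt{mT}+O(\sqrt{dT\log KT}+\varepsilon T)$ | $O(K\sqrt{T/m}+\sqrt{KT\log KT})$ | $O\big(\sum_a\frac{\log KT}{\Delta_a}+\frac{K^2/m+K\log(K/\Delta)}{\Delta}\big)$ |

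In the last entry, the cost of adaptation does not grow with $T$. With a unique optimal action, AC-UCB even attains the Lai–Robbins constant.

We prove lower bounds that match both the gap-dependent and the worst-case cost, including their leading constants, in the regime of Theorem 5.1. We also show that the term $\varepsilon T$ is necessary, and that an algorithm with worst-case regret $T^{1-\Omega(1)}$ cannot have regret $O(d\log T/\Delta)$ in all conditionally benign environments.

## 2 Preliminaries

### 2.1 Problem Setting

We use the model of [2]. The action set $\mathcal A$ has size $K\ge2$ and the context set $\mathcal Z$ has size $d$. An *environment* $\nu$ assigns to each action $a$ a law $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t$, a possibly randomized policy $\pi$ chooses $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. The environment is *conditionally benign* if a single kernel $p(Y\mid Z)$ is a version of $\nu_a(Y\mid Z)$ for every $a$. The policy is given estimated marginals $\tilde\nu(Z)=(\tilde\nu_a(Z))_a$, which may be wrong.

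Write $\mu_a=\mathbb E_{\nu_a}Y$, $\mu^*=\max_a\mu_a=\mu_{a^*}$, and $\Delta_a=\mu^*-\mu_a$. Let $\Delta_\nu$ be the smallest positive gap, or $1$ if there is none. The regret is
$$R_{\nu,\pi}(T)=\mathbb E_{\nu,\pi}\sum_{t=1}^T\Delta_{A_t}.$$

A *budget* is a nonnegative, nondecreasing sequence $B=(B_t)$. Our bounds are expressed through
$$\Phi_B(T,\Delta)=\max_{\Delta\le x\le1}\ x\sum_{t=1}^T\exp\Big(-\frac{8xB_t}{K}\Big).$$
We also use
$$\ell_t=3\log(2Kt),\qquad w_t(N)=\sqrt{\ell_t/N},\qquad \rho_t=\sqrt{K\ell_t/t}.$$
The sequence $\rho_t$ is decreasing. An empty sample has mean $0$ and width $w=\infty$. Bernoulli relative entropy is denoted by $\mathrm{kl}$.

### 2.2 Specific Algorithms

AC-UCB has three components, each of which keeps its own samples.

**The fallback.** Fix a horizon-free policy $\pi^\circ$ that, in every environment and for every $T$, plays each suboptimal action at most $C_0\ell_T/\Delta_a^2$ times in expectation. By Cauchy–Schwarz,
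$$R_{\nu,\pi^\circ}(T)\le C\min\Big\{\sqrt{KT\ell_T},\ \sum_{a:\Delta_a>0}\frac{\ell_T}{\Delta_a}\Big\}.\tag{1}$$
Throughout, $C$ denotes constants that depend only on $C_0$.

UCB1 [4] qualifies. So does KL-UCB run on rewards randomly rounded to $\{0,1\}$, by Pinsker's inequality and the proof of [5, Theorem 10.6]. That theorem also gives KL-UCB the Lai–Robbins rate [6]:
$$\limsup_{T\to\infty}\frac{R_{\nu,\pi^\circ}(T)}{\log T}\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.\tag{2}$$

**Causal rounds.** After $n$ causal rounds, let $N_n(a)$ and $\hat\mu_n(a)$ be the count and mean reward of action $a$ in those rounds. Define $N_n(z)$ and $\hat\mu_n(z)$ likewise for contexts. For an action or context $i$, set
$$U_n(i)=\min\{1,\ \hat\mu_n(i)+w_n(N_n(i))\}.$$
Define a floor and a ceiling by
$$L_n=\max\Big\{0,\ \max_a\big[\hat\mu_n(a)-w_n(N_n(a))\big]\Big\},\qquad H_n=L_n+24\rho_n.$$
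The next causal round maximizes the C-UCB index $\sum_z\tilde\nu_a(z)U_n(z)$ over the nonempty set $\{a:U_n(a)\ge L_n\}$.

The floor is a lower confidence bound for $\mu^*$ in every environment. The ceiling is an upper confidence bound if the causal assumptions hold.

**Audit rounds.** Audits search for an action whose mean lies above the ceiling. Let $M_a$ and $\bar X_a$ be the count and mean reward of the audits of $a$ so far. Put
$$V_t(a)=\bar X_a+2w_t(M_a),\qquad b_t=(B_t/K-1)_+.$$
In round $t$, after $n$ causal rounds, action $a$ is *open* if
$$V_t(a)>H_n\qquad\text{and}\qquad M_a(H_n-\bar X_a)<b_t.\tag{3}$$
Thus an open action might beat the ceiling, and its total shortfall is within its share of the budget. An action that is not open may become open later.

> **Algorithm 1: AC-UCB$(B,\tilde\nu(Z),\pi^\circ)$.** If $d>K$, run $\pi^\circ$. Otherwise begin with $K$ causal rounds. In each later round $t$, with $n$ causal rounds completed, perform three tests.
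>
> - **(T1)** $\max_{1\le s\le n}L_s>\min_{1\le s\le n}H_s$.
> - **(T2)** Some open action has $M_a\ge n/K$.
> - **(T3)** At least $K-1$ actions satisfy $\bar X_a+w_t(M_a)\le L_n-\sqrt K\rho_t$.
>
> If any of these holds, *switch*: follow a fresh copy of $\pi^\circ$ from this round on. Otherwise audit the open action with the largest $V_t$. If no action is open, play a causal round.

Tests (T1) and (T2) detect that the causal assumptions are misleading. Test (T3) detects that the gaps are large enough for these assumptions to be unnecessary.

## 3 Impossibility Results

Our main lower bound holds for a given family of marginals $q=(q_a)_a$, not all equal. Let
$$\bar q=\frac1K\sum_aq_a,\qquad v_a=q_a-\bar q,\qquad \Sigma=\frac1K\sum_av_av_a^\top.$$
Define the *leverage* $h(q)=\max_av_a^\top\Sigma^+v_a$, where $\Sigma^+$ is the pseudoinverse, and fix a maximizer $a_0$. With $e_z$ the coordinate vector of $z$, put
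$$f(z)=\frac{(e_z-\bar q)^\top\Sigma^+v_{a_0}}{h(q)},\qquad \Lambda(q)=\max_z|f(z)|.$$

The average of $v_a^\top\Sigma^+v_a$ over actions is the rank of $\Sigma$. Hence *every* family of marginals with large affine dimension has large leverage. Two contexts can also suffice. If one action always produces the first context and all others produce the second, then $h(q)=K-1$ and $\Lambda(q)=1$.

**Theorem 3.1.** *Let $0<\gamma\le1/100$, $h(q)\ge\gamma^{-2}$, and $0<x\le\gamma/\Lambda(q)$. There is a conditionally benign $\nu^0$ with marginals $q$ such that, for every policy $\pi$ and horizon $T$, some $\nu$ with marginals $q$ and $\Delta_\nu=x$ satisfies*
$$R_{\nu,\pi}(T)\ge(1-\gamma)\,x\sum_{t=1}^T\exp\Big(-(1+5\gamma)\frac{8xR_{\nu^0,\pi}(t)}{K}\Big).$$

The same method gives two further limits on adaptivity.

**Proposition 3.2.** *For $K\ge3$ there are marginals $q$ on three contexts such that the following hold for every policy and horizon $T$.*

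1. *Suppose the regret is at most $W$ in all environments with marginals $q$. For every $x\in(0,1/8]$, it is at least $\frac K{33x}\log\frac{xT}{6W}$ in some conditionally benign $\nu$ with marginals $q$ and $\Delta_\nu=x$.*
2. *Suppose the regret is at most $B_T>0$ in all conditionally benign environments with marginals $q$. For every $\varepsilon\in(0,1]$, it is at least $\frac1{540}\min\{\varepsilon T,KT/B_T\}$ in some conditionally benign $\nu$ with $\max_a\|\nu_a(Z)-q_a\|_1\le\varepsilon$.*

Both results are proved in Appendix A.

## 4 Adaptive Results

**Theorem 4.1 (Main theorem).** *For every $\mathcal A$, $\mathcal Z$, $\tilde\nu(Z)$, and budget $B$, the regret $R_\nu$ of AC-UCB satisfies the following at all horizons $T$.*

**(a)** *If $\nu$ is conditionally benign and $\max_a\|\nu_a(Z)-\tilde\nu_a(Z)\|_1\le\varepsilon$, then*
$$R_\nu(T)\le B_T+C\big(\sqrt{dT\ell_T}+\varepsilon T\big).$$

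**(b)** *For every $\nu$ and every $\delta\in(0,1)$,*
$$R_\nu(T)\le\frac{\Phi_{(B-K)_+}\big(T,(1-\delta)\Delta_\nu\big)}{1-\delta}+\frac C{\delta^3}\min\Big\{\sqrt{KT\ell_T},\ \sum_{a:\Delta_a>0}\frac{\ell_T}{\Delta_a}+\frac{K\log(K/\Delta_\nu)}{\Delta_\nu}\Big\}.$$

**(c)** *If $B_t/\log t\to\infty$ and $\nu$ has a unique optimal action, then*
$$R_\nu(T)\le R_{\nu,\pi^\circ}(T)+c(K,B,\Delta_\nu),$$
*where $c(K,B,\Delta_\nu)$ is finite and independent of $T$.*

The proof is in Appendix B and rests on rule (3). In a conditionally benign environment, this rule limits the cost of auditing each action to about $B_T/K$, whatever its gap. In an arbitrary environment, the tests force the causal rounds to remain near one reward level until the switch. That level is independent of the audit rewards. If it lies $x$ below the optimum, the optimal action fails to be open at time $t$ with probability at most about $e^{-8xB_t/K}$. Summing over $t$ gives $\Phi_B$.

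**Corollary 4.2.** *Let $B_t=\sqrt{mt}$ with $m>0$. In addition to Theorem 4.1(a), every environment satisfies*
$$R_\nu(T)\le C\min\Big\{K\sqrt{T/m}+\sqrt{KT\ell_T},\ \sum_{a:\Delta_a>0}\frac{\ell_T}{\Delta_a}+\frac{K^2/m+K\log(K/\Delta_\nu)}{\Delta_\nu}\Big\}.$$
*If the fallback is KL-UCB and the optimal action is unique, then AC-UCB satisfies (2).*

Taking $m=d$ retains the conditionally benign guarantee of HAC-UCB. Its $T^{3/4}$ guarantee becomes $\tilde O(\sqrt T)$ uniformly and $O(\log T)$ in each environment, even with tied optimal actions and arbitrarily wrong marginals.

## 5 Pareto Frontier of Causal Bandits

Say that a policy *respects $B$* if $R_{\nu,\pi}(t)\le B_t$ for all $t\le T$ and all conditionally benign $\nu$ with marginals $q$. Define
$$\mathcal W(\Delta)=\inf_{\pi\text{ respects }B}\ \sup_{\nu:\ \nu(Z)=q,\ \Delta_\nu\ge\Delta}R_{\nu,\pi}(T).$$
The competing policies may know $q$, $B$, $T$, and $\Delta$.

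**Theorem 5.1.** *Consider any sequence of problems $(K,d,q,B,T)$ with $B_t\ge B_T\sqrt{t/T}$ for $t\le T$, and*
$$h(q)\to\infty,\qquad \sqrt{dT\ell_T}+K\Lambda(q)=o(B_T),\qquad B_T=o\big(\sqrt{KT/\ell_T}\big).$$

**(a)** *We have $\mathcal W(0)=(1+o(1))\,\Phi_B(T,0)$. In particular,*
$$\frac{B_T\,\mathcal W(0)}{KT}\longrightarrow\begin{cases}\dfrac1{8e}\approx0.0460&\text{if }B_t=B_T\text{ for all }t,\\[3mm]\displaystyle\max_{u>0}\frac{1-(1+u)e^{-u}}{4u}\approx0.0746&\text{if }B_t=\sqrt{mt}.\end{cases}$$

**(b)** *If $B_t=\sqrt{mt}$, $\Delta B_T/K\to\infty$, and $\Delta\Lambda(q)\to0$, then*
$$\mathcal W(\Delta)=(1+o(1))\frac{K^2}{32\,m\Delta}.$$

*AC-UCB with budget $(1-o(1))B$ attains both values, even against environments whose marginals differ from $q$.*

The proof is in Appendix C. The conditions involving $\ell_T$ keep $B_T$ more than a factor $\sqrt{\log KT}$ from the two ends of the frontier, $\sqrt{dT}$ and $\sqrt{KT}$. For example, the conditions of part (a) hold for the two-context marginals of Section 3 with $m=\sqrt K$ and $T=K^3$.

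A constant budget is the fixed-horizon constraint of [3], because regret is nondecreasing. Requiring the square-root budget at all earlier times therefore raises the optimal worst-case regret by a factor tending to $1.62\ldots$.

## 6 Related Work

**Causal bandits.** The index used in causal rounds is that of Lu et al. [1]. The conditionally benign property and the plan of testing C-UCB before switching to an unstructured algorithm come from [2]. Ghosh et al. [7] used a test-and-switch design for misspecified linear bandits. The closest result to ours is the frontier of Liu et al. [3], whose upper bound uses dynamic balancing [8].

When the causal assumption is trusted, sharper bounds are available in terms of the rank [3] or information capacity [9] of the marginals. Drazkowski et al. [10] obtain $O(\sqrt{\min\{K,d\}T})$ regret together with logarithmic gap-dependent bounds. These bounds assume that the context separates the action from the reward, and we do not improve them under that assumption.

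**Unequal guarantees and budgets.** Lattimore [11] proved the $KT/B$ trade-off, up to constants, for a favoured action that is known in advance. He combined it with asymptotically logarithmic regret in that setting, and asked about exact constants. Time-uniform exploration budgets appear in conservative bandits [12], and dividing a ruin budget among actions appears in survival bandits [13]. The shortfall rule in (3) is a one-sided sequential test in the style of Wald [14], and we bound its error by the classical ruin inequality.

**Lower bounds.** Hiding one good action among many apparently poor ones is the construction of [2, 3, 11]. We apply it round by round, using the information inequality in [15] and Fano-type averaging. Proposition 3.2(1) is a finite-time form of the Lai–Robbins argument [6].

## 7 Discussion

An experimenter can exploit a possible $d$-separator and still keep the logarithmic regret of a classical bandit algorithm. Some constants remain undetermined. Theorem 5.1 does not cover bounded leverage or the two ends of the frontier, although the finite-time bounds of Theorem 4.1 apply there. We have also not optimized the additive constant in Theorem 4.1(c).

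## A Proofs of the Impossibility Results

We use the following bound for $0<p<p'<1$:
$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{s-p}{s(1-s)}\,ds\le\frac{(p'-p)^2}{2\min_{s\in[p,p']}s(1-s)}.\tag{4}$$

**Lemma A.1.** *Let $\nu^0$ have gaps $\Delta_a^0$, and let $\mathcal A'\subseteq\mathcal A$ have size $k\ge2$. For each $a\in\mathcal A'$, suppose that $\nu^a$ differs from $\nu^0$ only at action $a$, that $\mathrm{KL}(\nu_a^0\,\|\,\nu_a^a)\le\kappa\Delta_a^0$, and that all other actions have gap at least $x$ in $\nu^a$. Then every policy satisfies*
$$\max_{a\in\mathcal A'}R_{\nu^a,\pi}(T)\ge x\sum_{t=1}^T\exp\Big(-\frac{\kappa R_{\nu^0,\pi}(t)+\log(ek)}{k-1}\Big).$$

*Proof.* Fix $t$. Let $p$ and $p'$ be the averages over $a\in\mathcal A'$ of $\mathbb P_{\nu^0}(A_t=a)$ and $\mathbb P_{\nu^a}(A_t=a)$. Then $p\le1/k$. Data processing and the chain rule give
$$\mathrm{kl}\big(\mathbb P_{\nu^0}(A_t=a),\mathbb P_{\nu^a}(A_t=a)\big)\le\kappa\Delta_a^0\sum_{s\le t}\mathbb P_{\nu^0}(A_s=a).$$
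By joint convexity, $\mathrm{kl}(p,p')\le\kappa R_{\nu^0,\pi}(t)/k$. The binary entropy of $p$ is at most $\log(ek)/k$, so
$$\mathrm{kl}(p,p')\ge\Big(1-\frac1k\Big)\log\frac1{1-p'}-\frac{\log(ek)}k.$$
Hence $1-p'$ is at least the $t$-th exponential in the statement. The regret in round $t$, averaged over the environments $\nu^a$, is at least $x(1-p')$. Sum over $t$. ∎

**Proof of Theorem 3.1.** Write $h=h(q)$ and
$$u_a=\sum_zq_a(z)f(z)=v_a^\top\Sigma^+v_{a_0}/h.$$
Cauchy–Schwarz gives $u_a\le1=u_{a_0}$. Thus $\Lambda(q)\ge1$ and $x\le\gamma$. Moreover,
$$\frac1K\sum_au_a^2=\frac{v_{a_0}^\top\Sigma^+\Sigma\Sigma^+v_{a_0}}{h^2}=\frac1h\le\gamma^2.$$
Since $u_{a_0}=1$, this implies $K\ge\gamma^{-2}\ge10^4$. By Markov's inequality, $\mathcal A'=\{a:u_a^2\le\gamma\}$ has size $k\ge(1-\gamma)K$.

In $\nu^0$, let $Y$ given $Z=z$ be Bernoulli with mean $\frac12+xf(z)$. This environment is conditionally benign, with $\Delta_a^0=x(1-u_a)$. For $a\in\mathcal A'$, form $\nu^a$ by adding $x(2-u_a)$ to these conditional means under action $a$ only. The marginals are unchanged. Action $a$ now has mean $\frac12+2x$ and the next best mean is $\frac12+x$, so $\Delta_{\nu^a}=x$.

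All the Bernoulli parameters lie within $4\gamma$ of $\frac12$, where $s(1-s)\ge(1-\gamma)/4$. For $a\in\mathcal A'$,
$$(2-u_a)^2=4(1-u_a)+u_a^2\le4(1+\gamma)(1-u_a).$$
By (4), Lemma A.1 applies with $\kappa=8x(1+\gamma)/(1-\gamma)$. Finally, $k-1\ge(1-2\gamma)K$ gives
$$\frac{\kappa}{k-1}\le(1+5\gamma)\frac{8x}K,\qquad\frac{\log(ek)}{k-1}\le K^{-1/2}\le\gamma.$$
The claim follows from $e^{-\gamma}\ge1-\gamma$. ∎

**Proof of Proposition 3.2.** Let $\mathcal Z=\{0,1,\star\}$ and $x\le1/8$. One action always produces context $\star$ and a Bernoulli$(\frac12+x)$ reward. The other $K-1$ actions form $\mathcal A'$ and produce a uniform context in $\{0,1\}$.

For part 1, give the actions in $\mathcal A'$ Bernoulli$(\frac12)$ rewards independent of $Z$. In $\nu^a$, raise the mean of $a$ to $\frac12+2x$ and keep its marginal.

For part 2, give these actions the reward $Y=Z$. In $\nu^a$, raise the probability of $Z=1$ under $a$ to $\frac12+2x$. This $\nu^a$ is conditionally benign and has marginal error $4x$.

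In both cases $\nu^0$ is conditionally benign, and (4) allows $\kappa=11x$. Since $k-1\ge K/3$ and $\log(ek)/(k-1)\le\log6$, Lemma A.1 yields
$$\max_aR_{\nu^a,\pi}(T)\ge\frac{xT}6\exp\Big(-\frac{33xR_{\nu^0,\pi}(T)}K\Big).$$
Rearranging proves part 1. Taking $x=\min\{\varepsilon/8,K/(33B_T)\}$ proves part 2. ∎

## B Proofs of the Adaptive Results

If $d>K$, Theorem 4.1 follows from (1). Assume $d\le K$.

### B.1 Common Facts

Causal rounds use only their own data. We may therefore generate in advance an infinite run $\mathcal C=(A_s^c,Z_s^c,Y_s^c)_{s\ge1}$ of causal rounds. Independently, generate i.i.d. audit rewards $X_{a,1},X_{a,2},\ldots$ for each action. The algorithm reads from these sequences as needed.

Let $F_t$ be the event that, for every $a$ and $1\le M\le t$, the mean of $X_{a,1},\ldots,X_{a,M}$ is within $w_t(M)$ of $\mu_a$. Let $G_n$ be the event that $|\hat\mu_n(a)-\mu_a|\le w_n(N_n(a))$ for every $a$. The event $G_0$ always holds. Hoeffding's inequality and a union bound over actions and sample sizes give, for $t,n\ge1$,
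$$\mathbb P(F_t^c)\le(2Kt)^{-5},\qquad\mathbb P(G_n^c)\le(2Kn)^{-5}.\tag{5}$$

By (T2), an audit of $a$ requires $M_a<n/K$. Hence $M_a<n/K+1$ at all times. If round $t>K$ starts before the switch, then $n\ge K$ and $t-1=n+\sum_aM_a<2n+K$. Consequently,
$$n<t\le3n,\qquad\ell_t\le2\ell_n,\qquad\rho_n\le2\rho_t.\tag{6}$$

The fallback starts afresh, and its regret is nondecreasing in the horizon. Its contribution to the regret is therefore at most
$$\mathbb P(\text{switch by round }T)\,R_{\nu,\pi^\circ}(T).\tag{7}$$

### B.2 Proof of Theorem 4.1(a)

**Lemma B.1.** *Under the assumptions of part (a),*
$$\mathbb E\sum_{s\le T}\Delta_{A_s^c}\le\varepsilon T+6\sqrt{dT\ell_T}+1.$$
*Moreover, for each $n\ge1$ there is an event $E_n\subseteq G_n$ with $\mathbb P(E_n^c)\le8(Kn)^{-4}$ on which $H_n\ge\mu^*-\varepsilon+6\rho_n$.*

*Proof.* Let $g(z)$ be the common conditional mean of the reward. Let $G_s'$ be the event that $|\hat\mu_s(z)-g(z)|\le w_s(N_s(z))$ for all $z$. The rewards at successive visits to a context may be generated as an i.i.d. sequence. As in (5), $\mathbb P((G_s')^c)\le(2Ks)^{-5}$ for $s\ge1$, and $G_0'$ always holds.

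Put $\xi_s=\min\{1,2w_s(N_s(Z_{s+1}^c))\}$, and let $\bar\xi_s$ be its conditional mean given the first $s$ causal rounds. For $s<n$, the $j$-th visit to a context has $\xi_s\le2\sqrt{2\ell_n/j}$. Summing and using Cauchy–Schwarz gives
$$\sum_{s<n}\xi_s\le6\sqrt{dn\ell_n}.\tag{8}$$

On $G_s\cap G_s'$, we have $U_s(a^*)\ge\mu^*\ge L_s$, so $a^*$ is eligible. Also $g(z)\le U_s(z)\le1$. Replacing $\nu_a$ by $\tilde\nu_a$ changes the mean of $U_s(Z)$ by at most $\varepsilon/2$. The choice of $A_{s+1}^c$ therefore gives
$$\mu^*\le\sum_z\nu_{a^*}(z)U_s(z)\le\sum_z\nu_{A_{s+1}^c}(z)U_s(z)+\varepsilon\le\mu_{A_{s+1}^c}+\bar\xi_s+\varepsilon.\tag{9}$$
Taking expectations, summing, and adding the failure probabilities proves the first claim.

For the second, let $J=\{s:\lfloor n/2\rfloor\le s<n\}$. Let $E_n$ be the event that $G_s\cap G_s'$ holds for all $s\in J\cup\{n\}$ and that
$$\sum_{s\in J}(\bar\xi_s-\xi_s)\le\sqrt{n\ell_n}.$$
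There are at most $n$ positive indices in $J\cup\{n\}$, and each is at least $n/3$. With the Azuma–Hoeffding inequality,
$$\mathbb P(E_n^c)\le2n(2Kn/3)^{-5}+(2Kn)^{-6}\le8(Kn)^{-4}.$$

On $E_n$, every action satisfies $\mu^*-L_n\le\Delta_a+2w_n(N_n(a))$. Furthermore,
$$\sum_{s<n}w_n\big(N_n(A_{s+1}^c)\big)=\sum_a\sqrt{\ell_nN_n(a)}\le n\rho_n.$$
Take $a=A_{s+1}^c$, sum over $s\in J$, and apply (8) and (9). This gives
$$|J|(\mu^*-L_n)\le|J|\varepsilon+7\sqrt{dn\ell_n}+2n\rho_n\le|J|\varepsilon+9n\rho_n.$$
Since $|J|\ge n/2$, we obtain $L_n\ge\mu^*-\varepsilon-18\rho_n$, as required. ∎

Lemma B.1 bounds the regret of the causal rounds. We now treat the other two components.

*Audit rounds.* Each audit is selected before its reward is drawn. The expected audit regret therefore equals the expected sum of $\mu^*-X_{a,i}$ over the audits performed.

Suppose $a$ is audited $M\ge1$ times by round $T$, with its last audit occurring after $n$ causal rounds. Its first audit required $b_t>0$, so $b_T+1=B_T/K$. Applying (3) at the last audit gives
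$$\sum_{i\le M}(\mu^*-X_{a,i})\le1+b_T+(M-1)(\mu^*-H_n).$$
The final term is at most $\varepsilon M$ on $E_n$. It is always at most $n/K$, because $M-1<n/K$. Summing over actions and taking expectations bounds the audit regret by
$$B_T+\varepsilon T+\sum_{n\ge1}n\,\mathbb P(E_n^c)\le B_T+\varepsilon T+1.$$

*Fallback rounds.* We distinguish three cases.

If $\varepsilon>\rho_T$, then (1) bounds (7) by $CT\rho_T\le C\varepsilon T$.

If $K-1$ actions have gap at least $\sqrt K\rho_T=K\sqrt{\ell_T/T}$, then the second bound in (1) is at most $C\sqrt{T\ell_T}$.

Otherwise consider $\bigcap_nE_n\cap\bigcap_tF_t$, which has probability at least $1-9K^{-4}$. On this event, $L_n\le\mu^*$ and $H_n\ge\mu^*+5\rho_n$ for every $n\le T$. No test holds by round $T$:

- Test (T1) fails because all the intervals $[L_n,H_n]$ contain $\mu^*$.
- Test (T2) fails because $M_a\ge n/K$ and (6) imply $V_t(a)\le\mu^*+3\sqrt2\rho_n<H_n$.
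- Test (T3) would imply that $K-1$ actions have gap at least $\sqrt K\rho_T$, which we have excluded.

Thus (7) is at most $CK^{-4}\sqrt{KT\ell_T}\le C\sqrt{T\ell_T}$. Adding the three components proves part (a). ∎

### B.3 Proof of Theorem 4.1(b)

The fallback is covered by (1) and (7). Put $\eta=\delta/4$. For a round $t\le T$ played before the switch, let $n$ be the number of earlier causal rounds. Let $N$ be the number of earlier plays of $A_t$ in rounds of the same kind, causal or audit. Assign the round to the first of the following classes that applies.

**Class 1: $F_t$ fails, or the round is causal and $G_n$ fails.** Each $n$ occurs in at most one causal round. By (5), the expected number of rounds in this class is at most $1$.

**Class 2: $3w_T(N)\ge\eta\Delta_{A_t}$.** Each suboptimal action occurs in at most $20\ell_T/(\eta\Delta_a)^2$ such rounds. By Cauchy–Schwarz, their total regret is at most
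$$20\eta^{-2}\min\Big\{\sqrt{KT\ell_T},\ \sum_{a:\Delta_a>0}\frac{\ell_T}{\Delta_a}\Big\}.$$

**Class 3: $48\rho_t\ge\eta\Delta_{A_t}$.** Let $t_0$ be the last $t\le T$ with $48\rho_t\ge\eta\Delta_\nu$. The regret of this class is at most
$$\frac{48}\eta\sum_{t\le t_0}\rho_t\le\frac{96}\eta\sqrt{Kt_0\ell_{t_0}}.$$
We have $t_0\le48^2K\ell_{t_0}/(\eta\Delta_\nu)^2$. Since $\ell_t\le3\sqrt{2Kt}$, this implies $\ell_{t_0}\le C\log(K/(\eta\Delta_\nu))$. The regret is therefore at most
$$C\eta^{-3}\min\Big\{\sqrt{KT\ell_T},\ \frac{K\log(K/\Delta_\nu)}{\Delta_\nu}\Big\}.$$

**Class 4: all remaining rounds.** These have $t>K$, because $\rho_t\ge1$ for $t\le K$. Hence (6) applies.

Let $\tau$ be the largest $j\le T$ with $\max_{1\le s\le j}L_s\le\min_{1\le s\le j}H_s$ in the run $\mathcal C$. Define
$$\theta=\max_{1\le s\le\tau}L_s,\qquad x=\mu^*-\theta,\qquad y=(1-2\eta)x\le1.$$
These variables depend only on $\mathcal C$, so they are independent of the audit rewards. In a round of Class 4, test (T1) does not hold. Thus $n\le\tau$ and
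$$L_n\le\theta\le H_n=L_n+24\rho_n.\tag{10}$$

A causal round has $U_n(A_t)\ge L_n$, and an audit has $V_t(A_t)>H_n$. In both cases, the confidence bounds give $\mu_{A_t}+3w_T(N)\ge L_n$. Using (6), (10), and the exclusion of Classes 2 and 3,
$$\Delta_{A_t}\le x+24\rho_n+3w_T(N)\le x+2\eta\Delta_{A_t}.$$
The gap $\Delta_{A_t}$ is positive, and $(1-2\eta)^2\ge1-\delta$. Therefore
$$(1-\delta)\Delta_\nu\le(1-\delta)\Delta_{A_t}\le y.\tag{11}$$
Also $24\rho_n\le\eta\Delta_{A_t}\le\eta x/(1-2\eta)\le2\eta x$. By (10),
$$H_n\le\theta+2\eta x=\mu^*-y.\tag{12}$$

The action $a^*$ is not open. If it were, the round would be an audit with
$$\mu_{A_t}+3w_T(N)\ge V_t(A_t)\ge V_t(a^*)\ge\mu^*,$$
and would belong to Class 2. On the other hand, $V_t(a^*)\ge\mu^*>H_n$. So $a^*$ fails the second condition in (3). By (12),
$$D:=\sup_{M\ge0}\sum_{i=1}^M(\mu^*-y-X_{a^*,i})\ge b_t.\tag{13}$$

Condition on $\mathcal C$ and suppose $y>0$. Hoeffding's lemma gives
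$$\mathbb E\big[e^{8y(\mu^*-y-X_{a^*,i})}\mid\mathcal C\big]\le e^{(8y)^2/8-8y^2}=1.$$
The products of these exponentials form a nonnegative supermartingale starting at $1$. Ville's inequality gives $\mathbb P(D\ge b_t\mid\mathcal C)\le e^{-8yb_t}$. By (11) and (13), the expected regret of Class 4 is at most
$$\mathbb E\Big[\mathbf 1\{y\ge(1-\delta)\Delta_\nu\}\,\frac y{1-\delta}\sum_{t\le T}e^{-8yb_t}\Big]\le\frac{\Phi_{(B-K)_+}(T,(1-\delta)\Delta_\nu)}{1-\delta}.$$
Adding the four classes and the fallback proves part (b). ∎

### B.4 Proof of Theorem 4.1(c)

For large $t$ we have $b_t>0$, and $\zeta_t=48\rho_t+4\ell_t/b_t$ tends to $0$. Choose $t_1>K$ such that, for all $t\ge t_1$,
$$b_t>0\qquad\text{and}\qquad\zeta_t+\sqrt K\rho_t\le\Delta_\nu/3.$$
We claim that a round $t\ge t_1$ cannot be causal when $F_t$ holds.

Suppose it is causal, so no action is open. Fix $a$ and write $w=w_t(M_a)$. If $V_t(a)>H_n$, then the second condition in (3) fails. In that case $M_a\ge1$ and
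$$0<b_t\le M_a(H_n-\bar X_a)<2M_aw=2\ell_t/w,$$
so $\bar X_a<H_n$ and $w<2\ell_t/b_t$. Thus every action satisfies
$$V_t(a)\le H_n+4\ell_t/b_t\le L_n+\zeta_t.$$
In particular, $\mu^*\le L_n+\zeta_t$. For each of the $K-1$ suboptimal actions,
$$\bar X_a+w=\tfrac23V_t(a)+\tfrac13(\bar X_a-w)\le\tfrac23(L_n+\zeta_t)+\tfrac13(\mu^*-\Delta_\nu)\le L_n-\sqrt K\rho_t.$$
Test (T3) therefore holds, which is a contradiction.

By (5), the expected total number of causal rounds is at most $t_1+1$. By (6), the expected number of rounds before the switch is at most $3(t_1+1)$. Each has regret at most $1$, and (7) completes the proof. ∎

### B.5 Proof of Corollary 4.2

Since $x\le1$ in the definition of $\Phi$, we have $\Phi_{(B-K)_+}\le e^8\Phi_B$. The bound $xe^{-\beta x}\le1/(e\beta)$ and the identity $\int_0^\infty e^{-\beta\sqrt t}\,dt=2/\beta^2$ give
$$x\sum_{t\le T}e^{-8x\sqrt{mt}/K}\le\min\Big\{\frac K{4e}\sqrt{\frac Tm},\ \frac{K^2}{32mx}\Big\}.\tag{14}$$
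Apply Theorem 4.1(b) with $\delta=1/2$. The last claim follows from Theorem 4.1(c) and (2). ∎

## C Proof of the Pareto Frontier

We prove Theorem 5.1. Its assumptions give $K/B_T\to0$, since $\Lambda(q)\ge1$. Taking $x=K/(8B_T)$ shows that
$$\Phi_B(T,0)\ge\frac{KT}{8eB_T}.\tag{15}$$
Since $B_t\ge B_T\sqrt{t/T}$, we may apply (14) with $m=B_T^2/T$. Every $x\ge K/B_T$ then has value at most $KT/(32B_T)$, which is below (15). A maximizer $x^*$ for $\Phi_B(T,0)$ therefore satisfies $x^*\le K/B_T$, and $x^*\Lambda(q)\to0$.

**Lower bounds.** Fix $\gamma\in(0,1/100]$. Theorem 3.1 eventually applies with $x=x^*/(1+5\gamma)$ and gives
$$\mathcal W(0)\ge\frac{1-\gamma}{1+5\gamma}\,\Phi_B(T,0).$$
For part (b), apply it with $x=\Delta$, and put $\beta=8(1+5\gamma)\Delta\sqrt m/K$. The assumptions give $\beta\to0$ and $\beta\sqrt T\to\infty$. Comparison with an integral yields $\sum_{t\le T}e^{-\beta\sqrt t}=(2+o(1))/\beta^2$. Hence
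$$\mathcal W(\Delta)\ge(1-o(1))\frac{1-\gamma}{(1+5\gamma)^2}\cdot\frac{K^2}{32m\Delta}.$$
Let $\gamma\downarrow0$ in both bounds.

**Upper bounds.** Fix $\delta\in(0,1/4)$. Run AC-UCB with $\tilde\nu(Z)=q$ and budget $B'=(1-\delta)B$. Eventually, for all $t\le T$,
$$C\sqrt{dt\ell_t}\le\delta B_T\sqrt{t/T}\le\delta B_t.$$
By Theorem 4.1(a), the policy respects $B$.

We have $(B_t'-K)_+\ge(1-2\delta)B_t$ unless $B_t<K/\delta$. There are at most $TK^2/(\delta B_T)^2$ such exceptional rounds. Bounding their terms by $1$ and rescaling $x$ gives, for every $s\in[0,1]$,
$$\Phi_{(B'-K)_+}(T,s)\le\frac{TK^2}{\delta^2B_T^2}+\frac{\Phi_B(T,(1-2\delta)s)}{1-2\delta}.\tag{16}$$

For part (a), both $TK^2/B_T^2$ and $\sqrt{KT\ell_T}$ are $o(KT/B_T)$. By (15), (16), and Theorem 4.1(b), the regret in every environment is at most
$$\frac{1+o(1)}{(1-\delta)(1-2\delta)}\,\Phi_B(T,0).$$

For part (b), the first term in (16) is $K^2/(\delta^2m)=o(K^2/(m\Delta))$, since $\Delta\to0$. Eventually $K/\Delta\le B_T\le KT$. So for $\Delta_\nu\ge\Delta$, the additive term in Theorem 4.1(b) is $O(K\ell_T/\Delta)$. This is also $o(K^2/(m\Delta))$, since $m=o(K/\ell_T)$. By (14) and (16), the regret in every such environment is at most
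$$\frac{1+o(1)}{(1-\delta)^2(1-2\delta)^2}\cdot\frac{K^2}{32m\Delta}.$$
Letting $\delta$ tend to $0$ sufficiently slowly proves both upper bounds and the claim about AC-UCB.

**The two constants.** For a constant budget, the maximum of $xTe^{-8xB_T/K}$ is $KT/(8eB_T)$. For $B_t=\sqrt{mt}$, put $u=8xB_T/K$. Replacing the sum in $\Phi_B$ by an integral changes the objective by at most $1$, and gives
$$\frac{KT}{8B_T}\,u\int_0^1e^{-u\sqrt s}\,ds=\frac{KT}{B_T}\cdot\frac{1-(1+u)e^{-u}}{4u}.$$
The range $0\le u\le8B_T/K$ eventually contains the maximizer, which completes the proof. ∎
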